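\documentclass[twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\mc}{\mathcal}

\begin{document}

\title{Sending the data is nearly optimal for distributed agnostic learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning agent can fit a model with $h$ parameters to accuracy $\eps$ by collecting about $h/\eps^2$ quantized samples of dimension $d$, at a cost of about $dh/\eps^2$ bits. We prove that for halfspaces and neural networks with noisy labels, no protocol improves on this cost by more than logarithmic factors. The bounds allow any number of rounds and unlimited computation, so they cover gradient compression, model exchange, data quantization and sample selection together. Two nodes need $\Omega(d^2/(\eps^2\log(1/\eps)))$ bits to find a halfspace whose empirical error is within $\eps$ of the best, and $O(d^2/\eps^2)$ bits suffice. For networks with $h$ weights the cost is $\widetilde\Theta(dh/\eps^2)$ when the training set is spread over polylogarithmically many nodes or more. This holds for i.i.d.\ data with uniform binary features, even if the agent may output an arbitrary predictor. The proof stops the protocol when one node has first revealed appreciable evidence about a planted model. It then uses complex hypercontractivity to show that this node must have described a large part of its data.
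\end{abstract}

\section{Introduction}
Suppose that labeled data of dimension $d$ are stored at several nodes, and that an agent wants to train a model with $h$ parameters while receiving as few bits as possible. The nodes could send compressed gradients or locally trained models. Hanna, Ezzeldin, Fragouli and Diggavi~\cite{hanna} proposed that they send quantized samples instead, at $O(d\log h)$ bits each, and withhold the samples that matter little. Their work, like the lower bound for gradient quantizers that it circumvents~\cite{mayekar}, counts bits per iteration of one algorithm. The underlying question concerns the whole task: how many bits does learning take, when the nodes may send anything at all?

Sending data gives a simple benchmark. With noisy labels, about $h/\eps^2$ samples determine a model with excess risk $\eps$, and they cost about $dh/\eps^2$ bits. This looks wasteful. The answer takes only about $h$ bits to write down, and a node can report the risk of a proposed model on its entire dataset with $O(\log(1/\eps))$ bits. For convex losses, and for noiseless labels, interaction does reduce the dependence on $1/\eps$ to a polylogarithmic one~\cite{tsitsiklis,balcan,daume}.

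We show that for classification with noisy labels the benchmark is essentially the truth, already for a single neuron and two nodes. Up to logarithmic factors, the communication cost is the sample complexity multiplied by the length of a sample. The contributions are as follows (see also Table~\ref{tab}).

$\bullet$ For halfspaces and two nodes, we determine the cost of approximate empirical risk minimization up to a factor $O(\log(1/\eps))$, for all $\eps$ from a small constant down to $e^{-\Omega(d)}$ (Theorem~\ref{thm:two}). For a small constant $\eps$ the cost is $\Theta(d^2)$.

$\bullet$ For neural networks with $h$ weights, we show that learning from distributed i.i.d.\ data costs $\widetilde\Theta(dh/\eps^2)$ bits, with no restriction on the form of the output (Theorem~\ref{thm:net} and Corollary~\ref{cor:net}). On this task, coarser quantization and sample selection together save at most logarithmic factors.

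$\bullet$ Both results follow from an information inequality for a planted problem (Theorem~\ref{thm:core}). It holds even when each node has so much data that two nodes together could solve the problem.

\textbf{Related work:} The bit complexity of convex optimization is studied in~\cite{tsitsiklis,vempala,ghadiri}. Distributed classification was studied in~\cite{balcan,daume}, where boosting gives efficient protocols for noiseless labels; see~\cite{bkms} for noiseless halfspaces. Two lower bounds are closest to ours. Kane, Livni, Moran and Yehudayoff~\cite{kane} proved that interactive agnostic learning can require $\widetilde\Omega(1/\eps)$ communication. Dagan, Kur and Shamir~\cite{dagan} proved that finding an approximate linear separator takes $\Omega(d^2)$ bits for one-way protocols. Yang~\cite{yang} studies agnostic halfspace learning at constant accuracy when bits are charged by distance. Interactive lower bounds for mean estimation and for other planted models appear in~\cite{bgmnw,dudeja}. We know of no earlier lower bound for halfspaces or networks that reaches the product of sample complexity and sample length.

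Such products do arise in memory lower bounds for streaming learners~\cite{raz,grt}. For parities of $n$ bits with label bias $\delta$, Garg, Kothari, Liu and Raz~\cite{gklr} obtained $\Omega(n^2/\delta)$, and a recent preprint~\cite{lpn} gives the optimal bound. Pensia et al.~\cite{pensia} treat hidden-direction problems in one pass. In our setting a node sees its whole dataset at once and may return to it in every round.

We borrow several ideas. Stopping when a posterior becomes large, and counting the samples that correlate with a spread-out measure, come from~\cite{raz,grt}; capped likelihoods also appear in~\cite{pensia}. Periodic labels are used for computational hardness in~\cite{song,tiegel}. We also use Beckner's inequality~\cite{beckner}, Maurey's sampling argument~\cite{pisier}, and the direct sum property of information cost~\cite{bjks}. The new ingredients are the node-by-node stopping rule and Lemma~\ref{lem:skip}, which together give the factor $1/\eps^2$ under unrestricted interaction.

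{\bf Notations:} Vectors are in boldface, $[m]=\{1,\dots,m\}$, and $\sgn(0)=1$. Logarithms and mutual information are in base $e$ unless marked otherwise. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log(h/\eps)$. The operators $\E_\bx$ and $\E_\bw$ average uniformly over a cube, and $\langle f,g\rangle=\E_\bx f(\bx)g(\bx)$. The density of a subset of a cube is its uniform probability.

\begin{table*}[t]
\caption{Communication needed for agnostic learning to accuracy $\eps$.}
\label{tab}
\centering
\def\arraystretch{1.25}
\begin{tabular}{|l|l|l|c|c|}
\hline
\textbf{Result} & \textbf{Models} & \textbf{Protocols} & \textbf{Lower bound} & \textbf{Sending the data}\\ \hline
\cite{kane} & a class of VC dimension one & interactive, two nodes & $\widetilde\Omega(1/\eps)$ & $O(1/\eps^2)$ samples\\ \hline
\cite{dagan} & halfspaces, constant $\eps$ & one-way, two nodes & $\Omega(d^2)$ & $\widetilde O(d^2)$\\ \hline
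Theorem~\ref{thm:two} & halfspaces & interactive, two nodes & $\Omega(d^2/(\eps^2\log(1/\eps)))$ & $O(d^2/\eps^2)$\\ \hline
Corollary~\ref{cor:net} & networks with $h$ weights & interactive, i.i.d.\ data, any output & $\widetilde\Omega(dh/\eps^2)$ & $\widetilde O(dh/\eps^2)$\\ \hline
\end{tabular}
\end{table*}

\section{Setup}\label{sec:setup}
A sample is a pair $(\bx,y)$ with $\bx\in\mathbb{R}^d$ and $y\in\cube$. A predictor is a function $F$ of $\bx$ with values in $[-1,1]$. Its risk under a distribution of samples is
\begin{equation}
L(F)=\tfrac12\,\E[1-yF(\bx)].
\end{equation}
For $\pm1$-valued $F$ this is the probability of error. The empirical risk is the risk under the uniform distribution on the pooled data. We call $F$ \emph{$\eps$-optimal} for a class $\mc F$ if $L(F)\le\inf_{F'\in\mc F}L(F')+\eps$. No member of $\mc F$ is assumed to fit the labels; this is the agnostic setting.

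\noindent{\bf Communication.} The nodes have private randomness and share a public random string $\omega$. They write bits on a board that everyone can read. The string $\omega$ and the bits written so far determine who writes next and when the protocol ends. The final content of the board is the transcript $\Pi$, and the cost $K$ is its largest possible length. The agent computes its output from $\Pi$ and $\omega$. Any model that it could broadcast during training is computable from the board, so the downlink is free. In the lower bounds, the final output may even depend on the data and private randomness of node~1.

\noindent{\bf Model classes.} A halfspace is the sign of an affine function. For networks, let $q$ be a power of two and $n=d-\log_2q$. Split a point of $\cube^d$ into an address $\ba\in\cube^{\log_2q}$ and a vector $\bx\in\cube^n$. Let $\mc T_q$ consist of the predictors
\begin{equation}
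(\ba,\bx)\mapsto\sgn(\bw_\ba^T\bx-t),
\end{equation}
with one vector $\bw_\ba\in\cube^n$ per address and a common threshold $t\in(\mathbb{Z}+\frac12)\cap[-n,n]$. Put $h=qd$. The following networks of threshold units have $O(h)$ weights and contain $\mc T_q$.

{\it One neuron.} For $q=1$, all members of $\mc T_q$ are halfspaces.

{\it One hidden layer of width $q$.} Unit $\ba$ compares $\bw_\ba^T\bx$ with $t$, and large weights on the address bits turn it off at all other addresses. The output is the OR of the units.

{\it Three hidden layers of width $3k$, where $k\ge d$.} Take $q=q_1q_2$, where $q_1\le k$ and $q_2\le k/d$ are the largest possible powers of two, so that $h=\Theta(k^2)$. The first layer encodes both parts of the address in one-hot form. The second looks up the $q_2$ vectors that belong to the first part. Both layers pass on the values needed later. The third marks the coordinates where $\bx$ agrees with the vector chosen by the second part, and the output unit counts them.

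The same holds for ReLU units at twice the width, since two of them simulate a threshold on a finite input set.

\section{Preliminaries and motivation}\label{sec:prelim}
\subsection{The cost of sending the data}
If a class has VC dimension $v$, then empirical risk minimization on $Cv/\eps^2$ random samples is $\eps$-optimal with probability $0.99$ (Fact~\ref{fact:vc} in Appendix~\ref{app:facts}). We have $v=d+1$ for halfspaces and $v=O(h\log h)$ for the networks above~\cite{baum,bartlett}. When a sample has $O(d)$ bits, sending this many samples costs
\begin{equation}\label{eq:upper}
O(d^2/\eps^2)\quad\text{and}\quad O(dh\log h/\eps^2)
\end{equation}
bits, respectively.

\subsection{Two obstacles to a matching lower bound}
Suppose that the labels have a small bias $\delta$ toward a hidden model $\bw\in\cube^n$. The first obstacle is that the solution is cheap to verify. Once $\bw$ is announced, each node can confirm that it fits. A lower bound must therefore use the order in which evidence accumulates, and not only the final state of the protocol. We look at the first moment when the messages of some node favor $\bw$ by a factor $\tau$. At that moment the other nodes have revealed too little for this node to identify $\bw$.

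The second obstacle is the dependence on $\delta$. Describing a sample costs about $n$ bits and can multiply the likelihood of a model by $1+\delta$. It thus seems that $n/\delta$ samples might produce a factor $e^{\Omega(n)}$, which is the accounting behind the bound $n^2/\delta$ in~\cite{gklr}. We show that on typical data, $R$ samples raise the log-likelihood of a large set of models by only about $\delta\sqrt{nR}$, however they are selected. This forces $R$ to be of order $n/\delta^2$.

\section{A planted problem that forces data transfer}\label{sec:core}
Let $n$ be sufficiently large, let $s\le\sqrt n$ be the number of nodes, and let $e^{-n/1000}\le\delta\le1/100$. Define $m$, $\gamma$ and $\theta\in(0,\pi/4]$ by
\begin{equation}\label{eq:par}
m=\Big\lfloor\frac{1.6n}{\delta^2}\Big\rfloor,\quad
\gamma=\frac{\delta}{10^4s},\quad
\sin^2\theta=\frac{100\log(1/\gamma)}{n}.
\end{equation}
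For large $n$ we have
\begin{equation}\label{eq:size}
\gamma\ge e^{-n/200},\qquad 2m\le e^{n/200},
\end{equation}
so $\theta$ exists. For $\bw,\bx\in\cube^n$ put
\[
\phi_\bw(\bx)=\sin(\theta\,\bw^T\bx).
\]
Under $P_\bw$, the vector $\bx$ is uniform and the label satisfies $\E[y|\bx]=\delta\phi_\bw(\bx)$. Under $P_0$, the pair $(\bx,y)$ is uniform. In the \emph{planted problem}, $\bw$ is uniform and each node $\nu\in[s]$ receives its own list $Z_\nu$ of $m$ independent samples from $P_\bw$. The agent outputs a function $f:\cube^n\to[-1,1]$.

\begin{theorem}\label{thm:core}
Consider a protocol for the planted problem with cost $K\le e^{n/100}$, and let $I=I(Z_1,\dots,Z_s;\Pi\,|\,\bw,\omega)$. Then
\begin{equation}\label{eq:core}
\Pr\{\langle f,\phi_\bw\rangle>2\gamma\}\le \frac{Cs^2\delta^2I}{n^2}+\frac{200}{\sqrt n}.
\end{equation}
\end{theorem}

Since $I\le K$, a constant number of nodes need $\Omega(n^2/\delta^2)$ bits to achieve even this small correlation. That is a constant fraction of all their data.

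The proof, in Appendix~\ref{app:core}, rests on three lemmas that are proved in Appendix~\ref{app:lemmas}. The first says that very few feature vectors correlate with a spread-out weighting of the models.

\begin{lemma}\label{lem:mix}
Let $M>0$, and let $g:\cube^n\to[0,e^{0.48n}M]$ satisfy $\E_\bw g\le M$. The set of $\bx$ with $|\E_\bw[g(\bw)\phi_\bw(\bx)]|>\gamma M$ has density at most $e^{-n/100}$.
\end{lemma}

The second limits what can be gained by selecting samples. Write $\phi_{\mc A}$ for the average of $\phi_\bw$ over $\bw\in\mc A$. Call a list of $m$ samples \emph{regular} if, for every $\mc A\subseteq\cube^n$ of density at least $e^{-0.48n}$ and every $\mc S\subseteq[m]$,
\begin{equation}\label{eq:regular}
\sum_{i\in\mc S}|\phi_{\mc A}(\bx_i)|\le8\gamma|\mc S|+50\sqrt{n|\mc S|}.
\end{equation}

\begin{lemma}\label{lem:reg}
A list with independent uniform features is regular with probability at least $1-n2^{-n}$.
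\end{lemma}

For a list $Z$, define the partial likelihood ratios
\[
\Lambda_j(\bw,Z)=\prod_{i\le j}\big(1+\delta y_i\phi_\bw(\bx_i)\big).
\]
Call $(\bw,Z)$ \emph{moderate} if $\max_{j\le m}\Lambda_j(\bw,Z)\le e^{0.44n}$. Let $\bar\Lambda(\bw,Z)$ equal $\Lambda_m(\bw,Z)$ on moderate pairs and $0$ on the others. Put
\begin{equation}\label{eq:tauR}
\tau=e^{n/(100s)},\qquad R=\frac{n}{10^{10}s^2\delta^2}.
\end{equation}
The third lemma says that regular data can strongly favor a fixed weighting $g$ only through more than $R$ coincidences, each exponentially unlikely.

\begin{lemma}\label{lem:skip}
For every $g:\cube^n\to[0,e^{n/100}]$ there is a map $Z\mapsto\mc S_g(Z)\subseteq[m]$ with two properties.

(i) For every $\bw$, a list $Z$ drawn from $P_\bw$ has $|\mc S_g(Z)|>R$ with probability at most $\exp(-n\max\{R,1\}/200)$.

(ii) If $Z$ is regular and $|\mc S_g(Z)|\le R$, then
\[
\E_\bw\big[g(\bw)\bar\Lambda(\bw,Z)\big]\le\tau^{0.1}\,\E_\bw g+2e^{-0.019n}.
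\]
\end{lemma}

\section{The communication cost of learning}\label{sec:main}
To pass from sines to halfspaces, we write a truncated sine as a combination of thresholds. Let $B$ be the smallest multiple of $\pi/\theta$ that is at least $4\sqrt n$, so that $B\le5\sqrt n$. Let $\psi(u)=\sin(\theta u)\ind(|u|\le B)$ and $V=\int|\psi'|$. The function $\psi$ is $1$-Lipschitz, and
\begin{equation}\label{eq:repr}
\psi(u)=\frac12\int\psi'(t)\sgn(u-t)\,dt.
\end{equation}
From $V=4B\theta/\pi$ and $\theta\le\frac\pi2\sin\theta$ we get
\begin{equation}\label{eq:V}
4\le V\le84\sqrt{\log(1/\gamma)}.
\end{equation}
Also $\E_\bx\phi_\bw^2=\frac12(1-\cos^n2\theta)$, where $0\le\cos^n2\theta\le\gamma^{200}$. By Hoeffding's inequality, $|\bw^T\bx|>B$ has probability at most $2e^{-8}$. Therefore
\begin{equation}\label{eq:corr}
\E_\bx[\psi(\bw^T\bx)\phi_\bw(\bx)]\ge0.499.
\end{equation}

\subsection{Halfspaces with two nodes}
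Let the features lie in the set
\[
\mc X_d=\{-1,0,1\}^{d-1}\times\big(2^{-d}\mathbb{Z}\cap[-d,d]\big),
\]
whose points take $O(d)$ bits. Two nodes hold $N$ samples each. Let $K^\star(d,\eps,N)$ be the least cost of a protocol that, on every input and with probability at least $2/3$, outputs a halfspace whose empirical risk is $\eps$-optimal among halfspaces.

\begin{theorem}\label{thm:two}
There are $c,C>0$ such that, whenever $e^{-cd}\le\eps\le c$ and $N\ge Cd/\eps^2$,
\begin{equation}
\frac{c\,d^2}{\eps^2\log(1/\eps)}\le K^\star(d,\eps,N)\le\frac{C\,d^2}{\eps^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:two}. The constant $1.6$ in~\eqref{eq:par} matters here. One node has about $0.4n$ nats of evidence for $\bw$, which is below the limit $0.48n$ of Lemma~\ref{lem:mix}. Two nodes have about $0.8n$ nats, which exceeds the entropy $n\log2$ of $\bw$.

\begin{remark}[Streaming]
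A streaming algorithm with $p$ passes and $S$ bits of memory gives a two-node protocol of cost at most $2pS$. Hence approximate empirical risk minimization for halfspaces requires $pS=\Omega(d^2/(\eps^2\log(1/\eps)))$. Storing a random subsample in one pass nearly attains this.
\end{remark}

\subsection{Neural networks with i.i.d.\ data}
Now all samples are drawn independently from one distribution, and $L$ is the risk under that distribution. A node that holds enough data can learn alone and send only the model, so the amount of data per node must be limited.

\begin{theorem}\label{thm:net}
There is $c>0$ for which the following holds. Let $h=qd$, $\kappa\ge1$, $0<\eps\le c$ and $\lambda=\log(\kappa/\eps)$, and assume that
\[
\eps\sqrt\lambda\le c,\qquad\kappa\lambda\le c\sqrt d,\qquad h/\eps\le e^{cd}.
\]
Let any number of nodes hold at most $\kappa h/\eps^2$ samples in total and at most $ch/(\lambda\eps^2)$ samples each. Suppose that, for every distribution with uniform features on $\cube^d$, a protocol outputs with probability at least $2/3$ a predictor that is $\eps$-optimal for $\mc T_q$. Then its cost satisfies
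\begin{equation}
K\ge\frac{c}{\kappa^2\lambda^4}\cdot\frac{dh}{\eps^2}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:net}. A predictor that is $\eps$-optimal for a class containing $\mc T_q$ is also $\eps$-optimal for $\mc T_q$. Taking $\kappa=C\log h$ and using~\eqref{eq:upper} gives the following.

\begin{corollary}\label{cor:net}
Let $\mc F$ be one of the network classes of Section~\ref{sec:setup}. Let $d$ be large, $\eps\le1/\log h$ and $h/\eps\le\exp(d^{1/5})$. Suppose that $\lfloor Ch\log h/\eps^2\rfloor$ i.i.d.\ samples with features in $\cube^d$ are divided so that no node has more than $ch/(\eps^2\log(1/\eps))$. The least cost of finding an $\eps$-optimal predictor for $\mc F$, with probability $2/3$ under every distribution, is $\widetilde\Theta(dh/\eps^2)$.
\end{corollary}

\begin{remark}[Smooth losses]
Sigmoid networks with polynomially bounded weights approximate every member of $\mc T_q$ within $\eps$ on the cube. Theorem~\ref{thm:net}, applied with accuracy $2\eps$, therefore covers them as well. Their loss is smooth in both the weights and the data, as assumed in~\cite{hanna}. Our bounds concern excess risk. They do not apply to finding a stationary point, which is the non-convex guarantee in~\cite{hanna}.
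\end{remark}

\begin{remark}[Free silence]
In~\cite{hanna}, withholding a sample costs nothing. Suppose there are $T\le e^{cd}$ time slots, each silent or carrying one bit, and at most $K$ bits are sent. There are then at most $(2T+1)^K$ transcripts, each of which can be written with $2T$ bits. Our proofs use only the entropy of the transcript and the length condition of Theorem~\ref{thm:core}. Free silence thus lowers the bounds by a factor of at most $O(\log T)$.
\end{remark}

\begin{remark}[Remaining gaps]
We do not know whether the logarithmic losses are necessary. Theorem~\ref{thm:two} holds for all large $N$, but the i.i.d.\ bound of Theorem~\ref{thm:net} weakens when the total amount of data far exceeds the sample complexity.
\end{remark}

\appendices
\section{Standard results}\label{app:facts}
The first fact is Beckner's complex two-point inequality in its tensorized form.

\begin{fact}[\cite{beckner}]\label{fact:beckner}
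Let $1<p\le2$ and $p'=p/(p-1)$. For a function $g(\bx)=\sum_{\mc S\subseteq[n]}\hat g(\mc S)\prod_{j\in\mc S}x_j$ on $\cube^n$, let $Tg$ be obtained by multiplying each $\hat g(\mc S)$ by $(\mathrm{i}\sqrt{p-1})^{|\mc S|}$. Then $\|Tg\|_{p'}\le\|g\|_p$ under the uniform measure.
\end{fact}

Below, $\hat\E$ is the average over $N$ i.i.d.\ samples.

\begin{fact}[{\cite[Section 8.3]{vershynin}}]\label{fact:vc}
If a class of $\pm1$-valued predictors has VC dimension at most $v\ge1$, then the expectation of $\sup_F|\hat\E[yF(\bx)]-\E[yF(\bx)]|$ is at most $C\sqrt{v/N}$.
\end{fact}

\begin{fact}[\cite{bousquet}]\label{fact:bousquet}
Let $W=\sup_f(\hat\E f-\E f)$ over a countable class of $[-1,1]$-valued functions with variances at most $\sigma^2$. For $u>0$, with probability at least $1-e^{-u}$,
\[
W\le\E W+\sqrt{\frac{2u(\sigma^2+4\E W)}{N}}+\frac{2u}{3N}.
\]
\end{fact}

\section{Proofs of Lemmas \ref{lem:mix}--\ref{lem:skip}}\label{app:lemmas}
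\begin{proof}[Proof of Lemma~\ref{lem:mix}]
By scaling, take $M=1$. Let $p=1/\cos^2\theta$, so that $\sqrt{p-1}=\tan\theta$ and $p'=1/\sin^2\theta$. We have
\[
e^{\mathrm{i}\theta\bw^T\bx}=\cos^n\theta\prod_{j=1}^n(1+\mathrm{i}\,w_jx_j\tan\theta).
\]
Hence $G(\bx)=\E_\bw[g(\bw)\phi_\bw(\bx)]$ is the imaginary part of $(\cos^n\theta)\,Tg(\bx)$. The assumptions give $\E_\bw g^p\le e^{0.48n(p-1)}$, that is, $\|g\|_p^{p'}\le e^{0.48n}$. Moreover,
\[
(\cos\theta)^{np'}=(1-\sin^2\theta)^{np'/2}\le e^{-n/2}.
\]
Fact~\ref{fact:beckner} now yields $\E_\bx|G|^{p'}\le e^{-n/50}$. Since $\gamma^{-p'}=e^{n/100}$, Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Fix a power of two $t\in[4\gamma,1]$ and let
\[
r=\lceil32t^{-2}\log(8m^2)\rceil\le68t^{-2}\log_2m.
\]
For a tuple $U=(\bw_1,\dots,\bw_r)$, put $\phi_U=\frac1r\sum_l\phi_{\bw_l}$ and $\mc B_U=\{\bx:|\phi_U(\bx)|>t/2\}$. Call $U$ \emph{quiet} if $\mc B_U$ has density at most $m^{-2}$.

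For a fixed quiet $U$, at least $k$ of the $m$ features fall in $\mc B_U$ with probability at most $\binom mk m^{-2k}\le m^{-k}$. Take $k=\lceil2nr/\log_2m\rceil$. There are $2^{nr}$ tuples and at most $n$ values of $t$. So, with probability at least $1-n2^{-n}$, for every $t$ and every quiet $U$ the set $\mc B_U$ contains at most $136n/t^2$ of the features. Assume this event.

Let $\mc A$ have density at least $e^{-0.48n}$. Lemma~\ref{lem:mix}, applied to its normalized indicator, shows that $|\phi_{\mc A}|\le\gamma\le t/4$ outside a set of density $e^{-n/100}\le1/(4m^2)$. Draw the entries of $U$ independently and uniformly from $\mc A$. For each $\bx$, Hoeffding's inequality gives
\[
\Pr\{|\phi_U(\bx)-\phi_{\mc A}(\bx)|>t/4\}\le2e^{-rt^2/32}\le\frac1{4m^2}.
\]
The expected density of $\mc B_U$ is thus at most $1/(2m^2)$, so $U$ is quiet with probability at least $1/2$. With probability at least $1-1/(4m)$, the function $\phi_U$ is within $t/4$ of $\phi_{\mc A}$ at all $m$ features. Some $U$ has both properties, and hence
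\[
|\{i:|\phi_{\mc A}(\bx_i)|>t\}|\le136n/t^2.
\]
Let $a_j$ be the $j$-th largest of the numbers $|\phi_{\mc A}(\bx_i)|$. If $a_j>8\gamma$, the choice $t\in[a_j/2,a_j)$ gives $j\le544n/a_j^2$. So $a_j\le8\gamma+\sqrt{544n/j}$ for all $j$. Summing over $j\le|\mc S|$ proves~\eqref{eq:regular}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:skip}]
Write $\chi_i(\bw)=y_i\phi_\bw(\bx_i)$, and let
\[
g_0=g,\qquad M_i=(1+\delta\gamma)^i(\E_\bw g+e^{-0.02n}).
\]
Process the samples in order. If
\[
|\E_\bw[g_{i-1}(\bw)\phi_\bw(\bx_i)]|>\gamma M_{i-1},
\]
put $i$ in $\mc S=\mc S_g(Z)$ and skip the sample, so that $g_i=g_{i-1}$. Otherwise set
\[
g_i=\min\{g_{i-1}(1+\delta\chi_i),\,e^{0.46n}\}.
\]
By induction, $\E_\bw g_i\le M_i$ and $0\le g_i\le e^{0.46n}\le e^{0.48n}M_i$.

{\it (i)} Under any $P_\bw$, the vector $\bx_i$ is uniform and independent of the earlier samples, which determine $g_{i-1}$. By Lemma~\ref{lem:mix}, sample $i$ is skipped with conditional probability at most $e^{-n/100}$. With $k=\lfloor R\rfloor+1\ge\max\{R,1\}$, a union bound and~\eqref{eq:size} give
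\[
\Pr\{|\mc S|\ge k\}\le(me^{-n/100})^k\le e^{-nk/200}.
\]

{\it (ii)} Let $\Delta=8\gamma R+50\sqrt{nR}$. From~\eqref{eq:par} and~\eqref{eq:tauR},
\begin{equation}\label{eq:budget}
\delta\Delta+\delta^2R+m\delta\gamma\le\frac{n}{1000s}=\log\tau^{0.1}.
\end{equation}
Let $\mc E$ be the set of $\bw$ for which $|\sum_{i\in\mc S,\,i\le j}\chi_i(\bw)|>\Delta$ for some $j\in[m]$. For a fixed $j$ and a fixed sign of the sum, these $\bw$ form a set of density below $e^{-0.48n}$. Otherwise, averaging over that set would contradict~\eqref{eq:regular}. Thus $\mc E$ has density at most $2me^{-0.48n}$. Since $g\bar\Lambda\le e^{0.45n}$, it contributes at most $e^{-0.025n}$ to $\E_\bw[g\bar\Lambda]$.

Now let $\bw\notin\mc E$, with $(\bw,Z)$ moderate. We have $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$. So, for every $j$,
\[
e^{-\delta\Delta-\delta^2R}\le\prod_{i\in\mc S,\,i\le j}(1+\delta\chi_i(\bw))\le e^{\delta\Delta}.
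\]
The lower bound and~\eqref{eq:budget} give
\[
g(\bw)\prod_{i\notin\mc S,\,i\le j}(1+\delta\chi_i(\bw))\le e^{(0.01+0.44+0.001)n}<e^{0.46n}.
\]
Hence the cap in the definition of $g_i$ is never active at $\bw$. The upper bound then gives $g(\bw)\Lambda_m(\bw,Z)\le e^{\delta\Delta}g_m(\bw)$. By~\eqref{eq:budget}, these $\bw$ contribute at most
\[
e^{\delta\Delta}M_m\le\tau^{0.1}(\E_\bw g+e^{-0.02n})\le\tau^{0.1}\E_\bw g+e^{-0.019n}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:core}}\label{app:core}
The right side of~\eqref{eq:core} is affine in $I$, so we may fix $\omega$.

\textbf{1) Factorization.} View the protocol as a binary tree of depth at most $K$. Given the data, it reaches a vertex $v$ with probability $\prod_\nu p_{\nu,v}(Z_\nu)$. Here $p_{\nu,v}(Z)$ is the probability, over its private randomness, that node $\nu$ with data $Z$ writes its bits on the path to $v$. Let $P_0(v)$ be the probability of reaching $v$ when all data come from $P_0$, and let $\E_0$ denote expectation under $P_0$. Vertices with $P_0(v)=0$ are never reached, and we delete them. Define
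\begin{align*}
\mu_{\nu,v}(Z)&=P_0(Z)\,p_{\nu,v}(Z)/\E_0[p_{\nu,v}],\\
a_{\nu,v}(\bw)&=\textstyle\sum_Z\mu_{\nu,v}(Z)\Lambda_m(\bw,Z),\\
b_{\nu,v}(\bw)&=\textstyle\prod_{\nu'\ne\nu}a_{\nu',v}(\bw).
\end{align*}
Each $\mu_{\nu,v}$ is a probability distribution. In the planted problem,
\begin{align}
&\Pr\{\bw,\ Z_\nu=Z,\ v\text{ is reached}\}\nonumber\\
&\qquad=2^{-n}P_0(v)\,\mu_{\nu,v}(Z)\,\Lambda_m(\bw,Z)\,b_{\nu,v}(\bw).\label{eq:joint}
\end{align}

\textbf{2) Stopping rule.} All $a_{\nu,v}$ equal $1$ at the root, and each bit changes only the factor of its writer. For the analysis, stop the run at the first vertex $v$ where $a_{\nu,v}(\bw)>\tau$ for some $\nu$. This $\nu$ is unique, and we say that the run stops at $(\nu,v)$.

Let $\mc H_{\nu,v}$ be the set of $\bw$ for which a run through $v$ stops at $(\nu,v)$. Put
\[
g_{\nu,v}(\bw)=b_{\nu,v}(\bw)\,\ind(\bw\in\mc H_{\nu,v}).
\]
This function is determined by the protocol, $\nu$ and $v$, and it is at most $\tau^{s-1}\le e^{n/100}$. By~\eqref{eq:joint}, the run stops at $(\nu,v)$ with probability
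\[
P_0(v)\,\E_\bw[g_{\nu,v}a_{\nu,v}]\ge\tau P_0(v)\,\E_\bw g_{\nu,v}.
\]
These events are disjoint, so
\begin{equation}\label{eq:mass}
\sum_{\nu,v}P_0(v)\,\E_\bw g_{\nu,v}\le1/\tau.
\end{equation}

\textbf{3) Atypical data.} Let $\xi=1/20$. By Taylor's theorem and $\E_\bx\phi_\bw^2\le1/2$,
\[
1\le\E_0(1+\delta y\phi_\bw(\bx))^{1+\xi}\le1+\frac{\xi(1+\xi)\delta^2}{4(1-\delta)}.
\]
So $\Lambda_j^\xi$ is a submartingale under $P_\bw$, and its mean at $j=m$ is at most $e^{0.0213n}$. By Doob's inequality, $(\bw,Z_\nu)$ fails to be moderate with probability at most $e^{0.0213n-0.022n}\le e^{-n/2000}$. Together with Lemma~\ref{lem:reg}, this shows that all lists are regular and all pairs $(\bw,Z_\nu)$ are moderate, except with probability
\begin{equation}\label{eq:e1}
s\big(n2^{-n}+e^{-n/2000}\big).
\end{equation}

\textbf{4) Stopping with many skipped samples.} Let $E_\nu$ be the event that the run stops at $(\nu,v)$ for some $v$ and that $|\mc S_{g_{\nu,v}}(Z_\nu)|>R$. The stopping point is a function of $(\bw,\Pi)$. If $Z_\nu$ were drawn independently of $\Pi$ given $\bw$, Lemma~\ref{lem:skip}(i) would bound the probability of $E_\nu$ by $\exp(-n\max\{R,1\}/200)$.

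The divergence of the true law of $(\bw,\Pi,Z_\nu)$ from this decoupled law is $I_\nu=I(Z_\nu;\Pi|\bw)$. Applying data processing to the indicator of $E_\nu$ gives
\[
I_\nu\ge\Pr\{E_\nu\}\,\frac{n\max\{R,1\}}{200}-\log2.
\]
The lists are independent given $\bw$, so $\sum_\nu I_\nu\le I$. Therefore
\begin{equation}\label{eq:e2}
\sum_\nu\Pr\{E_\nu\}\le\frac{200I}{nR}+\frac{139s}{n}.
\end{equation}

\textbf{5) Stopping with few skipped samples.} Consider the event that the run stops at $(\nu,v)$, the list $Z_\nu$ is regular, $(\bw,Z_\nu)$ is moderate, and $|\mc S_{g_{\nu,v}}(Z_\nu)|\le R$. In~\eqref{eq:joint}, sum first over $\bw$ and apply Lemma~\ref{lem:skip}(ii). Then sum over $Z$. The event has probability at most
\[
P_0(v)\big(\tau^{0.1}\E_\bw g_{\nu,v}+2e^{-0.019n}\big).
\]
By~\eqref{eq:mass} and $\sum_vP_0(v)\le K+1$, the total over all $(\nu,v)$ is at most
\begin{equation}\label{eq:e3}
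\tau^{-0.9}+2s(K+1)e^{-0.019n}.
\end{equation}

\textbf{6) Runs that never stop.} For any output $f$, the set $\mc A=\{\bw:\langle f,\phi_\bw\rangle>2\gamma\}$ has density below $e^{-0.48n}$. Otherwise Lemma~\ref{lem:mix} and~\eqref{eq:size} would give
\[
2\gamma<\langle f,\phi_{\mc A}\rangle\le\E_\bx|\phi_{\mc A}|\le\gamma+e^{-n/100}\le2\gamma.
\]
Given the leaf $v$ and the list $Z_1$, the output is independent of $\bw$. If the run never stops and $(\bw,Z_1)$ is moderate, then $\Lambda_m(\bw,Z_1)b_{1,v}(\bw)\le e^{0.45n}$. Sum~\eqref{eq:joint} with $\nu=1$ over the leaves. Such a run occurs and has $\langle f,\phi_\bw\rangle>2\gamma$ with probability at most $e^{0.45n-0.48n}=e^{-0.03n}$.

Add this to~\eqref{eq:e1}, \eqref{eq:e2} and~\eqref{eq:e3}. The term $200I/(nR)$ equals $Cs^2\delta^2I/n^2$. Since $s\le\sqrt n$ and $K\le e^{n/100}$, the other terms total at most $200/\sqrt n$ for large $n$. \qed

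\section{Proof of Theorem \ref{thm:two}}\label{app:two}
For the upper bound, the nodes use $\omega$ to draw $O(d/\eps^2)$ samples from the pooled data, and send them.

For the lower bound, take the planted problem with
\[
n=d-1,\qquad s=2,\qquad\delta=2\cdot10^5\,\eps\sqrt{\log(1/\eps)}.
\]
The constant $c$ is chosen last. Making it small makes $\delta\log(1/\eps)$ and $\log(1/\eps)/n$ as small as we wish, and the conditions of Section~\ref{sec:core} then hold. We have $\gamma\ge\eps$, so $V\le84\sqrt{\log(1/\eps)}$. Put $\eta=2^{-d}$. We may assume $K\le e^{n/100}$, since otherwise the bound already holds.

\textbf{1) The datasets.} Each node forms the equal mixture of the following three distributions on labeled points $((\bx,t),y)$.

{\it Type 1.} Choose one of the node's $m$ planted samples $(\bx_i,y_i)$ uniformly, and draw $t$ with density $|\psi'|/V$. Output $((\bx_i,t),\,y_i\sgn\psi'(t))$, with the feature $t$ rounded to a multiple of $\eta$.

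{\it Type 2.} Choose $j\in[n]$ and $b,y\in\cube$ uniformly. Output $((\mathbf e_j,b-y\eta),\,y)$, where $\mathbf e_j$ is the $j$-th unit vector.

{\it Type 3.} Choose $y$ uniformly and output $((\mathbf 0,-y\eta),\,y)$.

All features lie in $\mc X_d$. Each node privately draws $N$ points from its mixture, and the nodes run the given protocol.

For a halfspace $F$, let $\Gamma(F)$ be the sum over the three types of $\E[yF]$, averaged over the two nodes. The risk of $F$ under the pooled mixture is $\frac12-\Gamma(F)/6$. By Fact~\ref{fact:vc}, with probability $0.99$ the empirical risk of every halfspace is within $\eps$ of this value. If the protocol also succeeds, its output satisfies
\begin{equation}\label{eq:nearopt}
\Gamma(F)\ge\Gamma(F')-18\eps\quad\text{for every halfspace }F'.
\end{equation}

\textbf{2) The value of a halfspace.} For an affine function $A$ on $\mathbb{R}^n$, define
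\[
D(A)=\frac1{2m}\sum_{i=1}^{2m}y_i\psi(A(\bx_i)),\qquad
\bar D(A)=\delta\langle\psi\circ A,\phi_\bw\rangle,
\]
where the sum is over the planted samples of both nodes. Given $\bw$, the mean of $D(A)$ is $\bar D(A)$. Let $\mc J(A)$ be the set of $j$ for which $A(\mathbf e_j)-b\in[-\eta,\eta)$ for some $b\in\cube$.

A halfspace with a negative coefficient on $t$ can be written as $F=\sgn(A(\bx)-t)$. By~\eqref{eq:repr}, up to an error of at most $4\eta$ from rounding,
\begin{equation}\label{eq:Gamma}
\Gamma(F)=\frac2VD(A)+\frac{|\mc J(A)|}{2n}+\ind\big(A(\mathbf 0)\in[-\eta,\eta)\big).
\end{equation}
If the coefficient is zero, then $\Gamma(F)=0$. If it is positive, then $F=\sgn(t-A(\bx))$. In that case types 2 and 3 contribute at most zero, so $\Gamma(F)\le\frac2V|D(A)|+4\eta$.

\textbf{3) Three events.} Let $A_\bw(\bx)=\bw^T\bx$. We claim that, for a suitable absolute constant $C_1$ and $\alpha=(4C_1+1)\delta$, each of the following has probability at least $0.99$.

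(a) $D(A_\bw)\ge0.495\delta$.

(b) $|D(A)|\le C_1V\delta$ for all affine $A$.

(c) $D(A)\le\bar D(A)+0.478\delta$ for all $A(\bx)=\bu^T\bx$ such that at least $(1-\alpha)n$ coordinates of $\bu$ lie in $\cube$.

Event (a) follows from~\eqref{eq:corr} and Chebyshev's inequality, as the variance is at most $1/(2m)\le\delta^2/n$. For (b), equation~\eqref{eq:repr} and Fact~\ref{fact:vc} give
\[
\E\sup_A|D(A)-\bar D(A)|\le CV\sqrt{n/m}\le CV\delta.
\]
Now use $|\bar D(A)|\le\delta$ and Markov's inequality.

For (c), fix a set $\mc J$ of at least $(1-\alpha)n$ coordinates and fix the signs of $\bu$ on $\mc J$. Let $W$ be the supremum of $D(A)-\bar D(A)$ over the remaining coordinates of $\bu$. By continuity these may be taken rational. The predictors $\sgn(\bu^T\bx-t)$ now have at most $\alpha n+1$ free linear parameters, and hence VC dimension at most $\alpha n+1$. By~\eqref{eq:repr} and Fact~\ref{fact:vc},
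\[
\E W\le CV\delta\sqrt{\alpha+1/n}\le0.001\delta
\]
when $c$ is small. Since $|\mc J|\ge n/2$, the variance of $y\psi(\bu^T\bx)$ is at most
\[
\E_\bx\sin^2(\theta\bu^T\bx)=\frac12-\frac12\prod_j\cos(2\theta u_j)\le\frac{1+\gamma^{100}}2.
\]
Apply Fact~\ref{fact:bousquet} with $2m\ge3.19n/\delta^2$ samples and $u=0.7n$. Except with probability $e^{-0.7n}$,
\[
W\le0.001\delta+\delta\sqrt{\frac{1.4\cdot0.51}{3.19}}+0.15\delta^2\le0.478\delta.
\]
For small $\alpha$ there are at most $e^{0.695n}$ choices of $\mc J$ and its signs, because $\log2<0.694$. A union bound proves (c).

\textbf{4) Decoding.} Assume~\eqref{eq:nearopt} and (a)--(c). These hold together with probability above $0.6$. Compare the output $F$ with $F'=\sgn(A_\bw(\bx)-t)$, for which the last two terms of~\eqref{eq:Gamma} sum to $3/2$. By (a) and (b), the coefficient of $F$ on $t$ must be negative. So $F=\sgn(A(\bx)-t)$, and since $8\eta\le\eps$,
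\begin{align*}
&\frac2VD(A)+\frac{|\mc J(A)|}{2n}+\ind\big(A(\mathbf 0)\in[-\eta,\eta)\big)\\
&\qquad\ge\frac32+\frac2VD(A_\bw)-19\eps.
\end{align*}
By (a) and (b), this forces $|A(\mathbf 0)|\le\eta$ and $|\mc J(A)|\ge(1-\alpha)n$. It also gives
\[
D(A)\ge D(A_\bw)-9.5V\eps\ge0.49\delta.
\]
Delete the constant term of $A$ and round its coefficients on $\mc J(A)$ to $\pm1$. This changes $A$ on the cube by at most $(2n+1)\eta\le0.001\delta$, and the result is covered by (c). Since $\psi$ is $1$-Lipschitz, $D(A)\le\bar D(A)+0.48\delta$. Hence
\[
\langle\psi\circ A,\phi_\bw\rangle\ge0.01>2\gamma.
\]
Let the agent output $f=\psi\circ A$, or $f=0$ if $F$ does not have this form. Theorem~\ref{thm:core} gives $0.6\le4C\delta^2K/n^2+200/\sqrt n$. Thus $K=\Omega(n^2/\delta^2)$, which is the stated bound. \qed

\section{Proof of Theorem \ref{thm:net}}\label{app:net}
Take the parameters of Section~\ref{sec:core} with
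\[
n=d-\log_2q,\qquad s=\lceil2\cdot10^6\kappa\lambda\rceil,\qquad\delta=480\,\eps\sqrt\lambda.
\]
For small $c$, the assumptions give $n\ge d/2$, the conditions of Section~\ref{sec:core}, and $\log(1/\gamma)\le2\lambda$. Put $\beta=1/(120\sqrt\lambda)$. Then $\eps=\delta\beta/4$, and $\beta\le0.998/V$ by~\eqref{eq:V}. As before, we may assume $K\le e^{n/100}$.

\textbf{1) The distribution.} Draw an independent uniform $\bw_\ba$ for each address. A sample has a uniform address $\ba$, and $(\bx,y)\sim P_{\bw_\ba}$. Its features are uniform on $\cube^d$. For a predictor $F$, write $f_\ba=F(\ba,\cdot)$. Then
\[
L(F)=\frac12-\frac{\delta}{2q}\sum_\ba\langle f_\ba,\phi_{\bw_\ba}\rangle.
\]
By~\eqref{eq:repr} and~\eqref{eq:corr}, some $t\in(\mathbb{Z}+\frac12)\cap[-n,n]$ satisfies
\[
\big|\E_\bx[\sgn(\bw^T\bx-t)\phi_\bw(\bx)]\big|\ge0.998/V\ge\beta.
\]
This expectation does not depend on $\bw$. Negating the weights and the threshold of the predictor reverses its sign. So some member of $\mc T_q$ has risk at most $(1-\delta\beta)/2$, and every $\eps$-optimal $F$ satisfies
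\begin{equation}\label{eq:need}
\frac1q\sum_\ba\langle f_\ba,\phi_{\bw_\ba}\rangle\ge\frac\beta2.
\end{equation}

\textbf{2) Grouping the nodes.} We have $qm/4\ge h/(6\delta^2)$, and for small $c$ no node holds more than $qm/4$ samples. Merge the nodes greedily, closing a group as soon as it holds at least $qm/4$ samples. Each group holds at most $qm/2$ samples, and there are at most $1+6\kappa\delta^2/\eps^2\le s$ groups. Add empty groups to reach $s$, and treat each group as one node. The first group is the one that contains node~1.

Give each group a list of $m$ samples from $P_{\bw_\ba}$ for every address $\ba$. The group creates its input by drawing addresses privately and taking the next unused sample from the corresponding list. It uses a fixed sample if that list is exhausted. By the Chernoff bound, this ever happens with probability at most $sqe^{-m/6}<0.01$. So~\eqref{eq:need} holds with probability at least $0.6$ in this experiment.

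\textbf{3) Direct sum.} Let $Z^\ba$ denote the $s$ lists for address $\ba$, and let
\[
I_\ba=I\big(Z^\ba;\Pi\,\big|\,(\bw_{\ba'})_{\ba'},\omega\big).
\]
The $Z^\ba$ are independent under this conditioning. Hence $\sum_\ba I_\ba$ is at most the entropy of $\Pi$ given $\omega$, which is at most $K$.

For a fixed $\ba$, the experiment is a protocol for the planted problem with hidden vector $\bw_\ba$ and output $f_\ba$. The other hidden vectors serve as public randomness, and each group generates its other lists privately. The information term of this protocol is $I_\ba$. Apply Theorem~\ref{thm:core} to each address and use $\langle f_\ba,\phi_{\bw_\ba}\rangle\le1$:
\begin{align*}
0.3\beta&\le\frac1q\sum_\ba\E\big[\max\{\langle f_\ba,\phi_{\bw_\ba}\rangle,0\}\big]\\
&\le2\gamma+\frac{200}{\sqrt n}+\frac{Cs^2\delta^2K}{qn^2}.
\end{align*}
For small $c$, each of the first two terms is at most $0.1\beta$. Therefore
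\[
K\ge\frac{\beta\,qn^2}{10Cs^2\delta^2}=\Omega\Big(\frac{dh}{\kappa^2\lambda^{7/2}\eps^2}\Big),
\]
which implies the theorem. \qed

\end{document}
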